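\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\DeclareMathOperator{\Lipusc}{Lipusc}
\DeclareMathOperator{\extr}{extr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ex}{e}
\DeclareMathOperator{\dist}{d}
\newcommand{\dH}{\mathrm{d}_H}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{exa}{Example}
\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Sharp data-independent bounds for the variation of bounded feasible sets of linear inequality systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
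Hoffman's global Lipschitz estimate for the feasible set of $Ax\le b$ depends on $A$ and breaks down when $A$ is perturbed. For bounded feasible sets, Lipschitz upper semicontinuity survives, but it only measures expansions. We prove that expansions control the whole motion, with constants independent of the coefficients. Consider $K$ successive full perturbations of a system in $\R^n$ whose feasible sets are nonempty, lie in a ball of radius $R$ and have at most $N\ge3$ extreme points. If $E$ is the sum of the expansions, then the Hausdorff distances between consecutive sets add up to $O((R+E)(\log K)^{N-2})$. The exponent drops to $N-3$ for nested sets. It is $m-n-1$ for systems of $m$ inequalities whose feasible sets contain balls of radius $\rho R$. The implied constants depend only on $(n,N)$, or on $(m,\rho)$ in the last case, and for $n\ge2$ the three exponents are optimal. Under right-hand side perturbations the logarithm disappears and the best constant is exponential in $m$. In particular, the integral of the Lipschitz upper semicontinuity modulus along a uniform relaxation of the constraints that stays in the ball is at most $4^{m+1}R$ for every matrix, and it can be as large as $2^{\Omega(m)}R$.
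\end{abstract}

\section{Introduction}

We study the global behavior of the solution set of the system
\[
\{a_t'x\le b_t,\ t=1,\dots,m\},\qquad x\in\R^n,
\]
where $a_t'$ is row $t$ of a matrix $A$ and the prime denotes transposition. Write
\[
\F(A,b):=\{x\in\R^n\mid Ax\le b\},\qquad \F_A(b):=\F(A,b).
\]
The mapping $\F$ describes \emph{full} perturbations, and $\F_A$ describes \emph{right-hand side} (RHS) perturbations.

By Hoffman's lemma \cite{Hof}, $\F_A$ is Lipschitz continuous on its domain for the Hausdorff distance. Camacho, C\'anovas, Gfrerer and Parra \cite{CCGP} point out that this global property is lost for $\F$. They show that a semilocal one remains: $\F$ is Lipschitz upper semicontinuous wherever its value is nonempty and bounded, and its modulus $\Lipusc\F(A,b)$ is the largest calmness modulus at an extreme point. The RHS version of this formula is in \cite{CCP}, and a topological generalization of the passage from calmness to semilocal moduli is in \cite{Cam}. These results leave two obstacles to a global theory. The modulus at a system says nothing about how much its feasible set may shrink. Moreover, it depends on the coefficients and need not be locally bounded \cite[Section 4]{CCGP}.

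Our goal is to determine what can be said globally, in both directions, and independently of the coefficients. To a sequence $\bP=(P_0,\dots,P_K)$ of nonempty feasible sets in the ball $R\B$ we attach its \emph{length} and its \emph{total expansion},
\[
L(\bP):=\sum_{k=1}^K\dH(P_{k-1},P_k),\qquad
E(\bP):=\sum_{k=1}^K\ \max_{x\in P_k}\dist(x,P_{k-1}).
\]
The moduli of \cite{CCGP} bound $E(\bP)$, and $E(\bP)=0$ exactly when the sequence is decreasing. We ask how large $L(\bP)$ can be in comparison with $R+E(\bP)$.

Theorems \ref{th:upper} and \ref{th:lower} give the exact order of growth in $K$. Let $n\ge2$, and let the sets have at most $N\ge3$ extreme points; a system of $m$ inequalities has at most $\binom mn$ of them. The largest ratio $L/(R+E)$ has order
\begin{itemize}
\item $(\log K)^{N-2}$ for arbitrary sequences;
\item $(\log K)^{N-3}$ for decreasing sequences.
\end{itemize}
For systems of $m$ inequalities whose feasible sets contain balls of radius $\rho R$, with $\rho>0$ small and fixed, the order is $(\log K)^{m-n-1}$. The first two bounds need no Slater condition and no normalization of the rows. For a fixed matrix the logarithm disappears: the ratio is at most $4^{m+1}$ (Theorem \ref{th:rhs}). No subexponential bound is possible, even when $b$ moves along a segment (Theorem \ref{th:exp}).

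The closest earlier work concerns general moving sets. The one-sided variation goes back to Moreau \cite{Mor}. Bolte, Daniilidis, Ley and Mazet \cite[Section 4.3]{BDLM} construct a decreasing sequence of planar convex bodies of infinite length, and deduce that a convex function may fail the Kurdyka--\L ojasiewicz inequality. Their bodies have unbounded complexity. Daniilidis and Drusvyatskiy \cite{DD} obtain finite length results when the moving set is a definable function of time. Here the individual sets have bounded complexity, but their evolution is arbitrary. We find that decreasing sequences of quadrilaterals already have unbounded length. We also find that the polylogarithmic bound does not follow from semialgebraicity, since a single semialgebraic family of planar convex sets gives length of order at least $K^{1/3}$ (Example \ref{ex:curved}).

Integrals of support functions were used as potentials for nested convex sets by Manselli and Pucci \cite{MP}. One such potential cannot detect an extreme point with a small normal cone. We therefore follow the extreme points one at a time, using for each new one the logarithm of a potential measured relative to those already chosen. The exponential example combines disjunctive variables, as in Balas \cite{Bal}, with widely separated scales in the spirit of Allamigeon, Benchimol, Gaubert and Joswig \cite{ABGJ}.

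Section 2 contains the notation and three lemmas. Section 3 treats full perturbations and Section 4 treats RHS perturbations. Section 5 gives two illustrations and some open questions.

\section{Preliminaries}

The space $\R^n$ carries the Euclidean norm, with closed unit ball $\B$. Integrals over subsets of $\B$ use Lebesgue measure $|\cdot|$, normalized by $|\B|=1$. The domain of integration is $\B$ unless indicated. As in \cite{CCGP}, parameters are measured by $\|b\|_\infty$ and $\|(A,b)\|:=\max_t\max\{\|a_t\|,|b_t|\}$. We write $\one$ for the vector of ones and $\alpha_+:=\max\{\alpha,0\}$. Polytopes are nonempty.

For nonempty compact convex sets $X,Y$, let $h_X(u):=\max_{x\in X}u'x$. The \emph{excess} and the Hausdorff distance are
\[
\ex(X,Y):=\max_{x\in X}\dist(x,Y)=\max_{u\in\B}\,(h_X-h_Y)(u),\qquad
\dH(X,Y):=\max\{\ex(X,Y),\ex(Y,X)\}.
\]
Both satisfy the triangle inequality. With the convention $\ex(\emptyset,Y)=0$, the Lipschitz upper semicontinuity modulus of a multifunction $\mathcal M$ is
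\[
\Lipusc\mathcal M(\bar y)=\limsup_{y\to\bar y}\frac{\ex(\mathcal M(y),\mathcal M(\bar y))}{\|y-\bar y\|};
\]
see \cite[Proposition 2]{CCP}. The first lemma records how it relates to $E$ and $L$.

\begin{lem}\label{lem:mod}
(i) If the sets $P_k=\F(A_k,b_k)$ are nonempty and contained in $R\B$, then
\[
E(\bP)\le(1+R)\sum_{k=1}^K\Lipusc\F(A_{k-1},b_{k-1})\,\|(A_k,b_k)-(A_{k-1},b_{k-1})\|.
\]
(ii) If $P(\tau):=\F_A(b+\tau\one)$ is nonempty and bounded for $\tau\in[0,1]$, then
\[
\int_0^1\Lipusc\F_A(b+\tau\one)\,d\tau=\sup_{0\le\tau_0<\dots<\tau_K\le1}L\big(P(\tau_0),\dots,P(\tau_K)\big).
\]
\end{lem}

\begin{dem}
(i) Let $z$ be the projection of $x$ onto $\F(A,b)$ and let $r:=\|(Ax-b)_+\|_\infty$. For $0<\lambda<1$, the point $z+\lambda(x-z)$ belongs to $\F(A,b+\lambda r\one)$ and lies at distance $\lambda\|x-z\|$ from $\F(A,b)$. Hence $\|x-z\|\le r\Lipusc\F(A,b)$. Apply this to $x\in P_k$ and $(A,b)=(A_{k-1},b_{k-1})$, for which $r\le(1+R)\|(A_k,b_k)-(A,b)\|$.

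(ii) If $\|\tilde b-(b+\tau\one)\|_\infty=r$, then $\F_A(\tilde b)\subset P(\tau+r)$, with equality for $\tilde b=b+(\tau+r)\one$. So the integrand equals $\limsup_{r\downarrow0}\dH(P(\tau+r),P(\tau))/r$. The curve $P(\cdot)$ is Lipschitz by Hoffman's lemma. The speed of a Lipschitz curve in a metric space exists almost everywhere and integrates to its length \cite[Theorem 2.7.6]{BBI}.
\end{dem}

The second lemma is a variant of the classical Remez inequality in degree one.

\begin{lem}\label{lem:remez}
Let $\varphi:\B\to\R$ be continuous and concave, with $\eta:=\max\varphi>0$. Let $D\subset\{\varphi\ge0\}$ be measurable, with $\int_D\varphi\ge\theta\int\varphi_+$ for some $\theta>0$. If $\ell$ is affine, $r\ge0$ and $\varphi(u)\ge-r$, then
\[
|\ell(u)|\le\frac{16n(n+1)}{\theta}\,(\eta+r)\,\frac{\int_D|\ell|}{\int_D\varphi}.
\]
\end{lem}

\begin{dem}
Let $U:=\{\varphi\ge0\}$ and $M:=\max_U|\ell|$. We may assume $\ell(u_0)=M>0$ for some $u_0\in U$. For $0<s<1$, the homothety with center $u_0$ and ratio $(1-s)/(1+s)$ maps $U\cap\{\ell\ge-sM\}$ into $U\cap\{\ell\ge sM\}$. Consequently $|U\cap\{|\ell|<sM\}|\le2ns|U|$. The choice $s=|D|/(4n|U|)$ gives
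\[
\int_D|\ell|\ge\frac{M|D|^2}{8n|U|}.
\]
By concavity, $\eta|D|\ge\int_D\varphi\ge\theta\eta|U|/(n+1)$. Therefore
\[
M\le\frac{8n(n+1)}{\theta}\,\eta\,\frac{\int_D|\ell|}{\int_D\varphi}.
\]
Finally, let $u^*$ maximize $\varphi$. Both $u^*$ and $u^*+\frac{\eta}{\eta+r}(u-u^*)$ belong to $U$. Extrapolating $\ell$ gives $|\ell(u)|\le2M(\eta+r)/\eta$.
\end{dem}

We will be able to follow a prominent extreme point from one polytope to another, but only at the price of making it less prominent. The third lemma prevents these losses from accumulating.

\begin{lem}\label{lem:sel}
Let $(Z,\varrho)$ be a pseudometric space and let $\omega_0\le\dots\le\omega_K$. For each $k$, let $S_k^1\subset\dots\subset S_k^{N+1}$ be nonempty subsets of $Z$ with at most $N$ elements. Assume that
\begin{equation}\label{eq:inter}
\varrho(z,S_l^{i+1})\le|\omega_k-\omega_l|\quad\text{for all }k,l,\text{ all }i\le N\text{ and all }z\in S_k^i.
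\end{equation}
Then there are $z_k\in S_k^{N+1}$ with $\sum_k\varrho(z_{k-1},z_k)\le2^N(\omega_K-\omega_0)$.
\end{lem}

\begin{dem}
For $i\le N$ define
\[
\psi_k^i(z):=\min_l\{\varrho(z,S_l^i)+|\omega_k-\omega_l|\},\qquad\Psi_k:=\sum_{i=1}^N2^i\psi_k^i.
\]
Each $\psi_k^i$ is $1$-Lipschitz, and $|\psi_k^i-\psi_l^i|\le|\omega_k-\omega_l|$. By \eqref{eq:inter},
\[
\varrho(z,S_k^{i+1})\le\psi_k^i(z)\le\varrho(z,S_k^i).
\]
Take $z_0\in S_0^1$, so that $\Psi_0(z_0)=0$. For $k\ge1$, the bound on the cardinalities provides $i\le N$ with $S_k^i=S_k^{i+1}$. Let $z_k$ be a point of this set nearest to $z_{k-1}$, at distance $d_k$.

When the argument passes from $z_{k-1}$ to $z_k$, the function $\psi_k^i$ drops from $d_k$ to $0$. Those with a larger upper index become $0$, and those with a smaller one increase by at most $d_k$. So $\Psi_k$ drops by at least $2^id_k-(2^i-2)d_k=2d_k$. It follows that
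\[
2d_k\le\Psi_{k-1}(z_{k-1})-\Psi_k(z_k)+2^{N+1}(\omega_k-\omega_{k-1}).
\]
Sum over $k$ and use $\Psi_K\ge0$.
\end{dem}

\section{Variation of the feasible set under full perturbations}

Under full perturbations, consecutive feasible sets need not share any normal direction. We therefore work with an arbitrary sequence $\bP=(P_0,\dots,P_K)$, $K\ge2$, of polytopes in $R\B$, each with at most $N$ extreme points. The first subsection builds the tools, the second proves the upper bounds, and the third shows that they are sharp.

\subsection{Following the extreme points}

In this subsection $C$ denotes positive constants depending only on $n$ and $N$. Put $h_k:=h_{P_k}$, $e_k:=\ex(P_k,P_{k-1})$ and $E:=E(\bP)$. The sets
\[
\mathcal N_k(w):=\{u\in\B\mid u'w=h_k(u)\},\qquad w\in\extr P_k,
\]
cover $\B$. A \emph{$j$-selection} is a sequence $\bQ=(Q_0,\dots,Q_K)$ in which $Q_k$ is the convex hull of $j$ distinct extreme points of $P_k$, or $Q_k=P_k$ if there are fewer than $j$. The only $N$-selection is $\bP$.

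\begin{lem}\label{lem:first}
There is a $1$-selection of length at most $C(R+E)$.
\end{lem}

\begin{dem}
The functions $f_k:=h_k-\sum_{i\le k}e_i$ are nonincreasing in $k$ on $\B$. Let $S_k^i$ consist of the $w\in\extr P_k$ with $|\mathcal N_k(w)|\ge N^{-i}$. These sets are nonempty.

Given $w\in S_k^i$ and an index $l$, there is $\tilde w\in\extr P_l$ such that $D:=\mathcal N_k(w)\cap\mathcal N_l(\tilde w)$ has measure at least $N^{-i-1}$. In particular $\tilde w\in S_l^{i+1}$. On $D$, the difference $f_k-f_l$ coincides with an affine function $\ell$ of gradient $w-\tilde w$. Lemma \ref{lem:remez} with $\varphi\equiv1$ yields
\[
\|w-\tilde w\|\le\max_\B|\ell|\le C\int|f_k-f_l|=C\Big|\int f_k-\int f_l\Big|.
\]
Apply Lemma \ref{lem:sel} with $\omega_k:=-C\int f_k$, and note that $f_0-f_K\le2R+E$.
\end{dem}

Now let $\bQ$ be a $j$-selection, to which we want to add one more point. Put
\[
\delta_k:=\ex(P_k,Q_k),\qquad x_k:=e_k+\dH(Q_{k-1},Q_k),
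\]
so that $\delta_k\le\delta_{k-1}+x_k$. An interval of indices $[s,t]$ is a \emph{block} if
\begin{equation}\label{eq:block}
\delta_s>0,\qquad\sum_{s<k\le t}x_k\le\delta_s/8,\qquad\delta_k\ge\delta_s/2\quad(s\le k\le t).
\end{equation}

\begin{lem}\label{lem:block}
Let $[s,t]$ be a block, let $\delta:=\delta_s$, and let $\lambda\in[\delta/8,\delta/4]$. For $k\in[s,t]$ put
\[
\varepsilon_k:=\sum_{s<i\le k}e_i,\qquad g_k:=h_k-h_{Q_s}-\lambda-\varepsilon_k,\qquad I_k:=\int(g_k)_+.
\]
Then
\begin{equation}\label{eq:I}
\delta\ge I_s\ge\dots\ge I_t\ge\frac{\delta}{16}\Big(\frac{\delta}{64\diam P_s}\Big)^n.
\end{equation}
Moreover, there are points $w_k\in(\extr P_k)\setminus Q_k$ such that the sets $\conv(Q_k\cup\{w_k\})$, $s\le k\le t$, form a sequence of length at most $C\delta\,(1+\log(I_s/I_t))$.
\end{lem}

\begin{dem}
On $\B$ we have $\delta\ge g_s\ge\dots\ge g_t$. The function $g_k$ is the maximum of the concave functions
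\[
\varphi_{k,w}(u):=u'w-h_{Q_s}(u)-\lambda-\varepsilon_k,\qquad w\in\extr P_k.
\]
Their Lipschitz constants are at most $\diam P_s+\varepsilon_k\le2\diam P_s$. By \eqref{eq:block}, $\max g_t\ge\delta/2-\delta/8-\lambda\ge\delta/8$. Hence $g_t\ge\delta/16$ on the image of $\B$ under the homothety of ratio $\delta/(64\diam P_s)$ centered at a maximizer. This proves \eqref{eq:I}.

We apply Lemma \ref{lem:sel} to the pseudometric
\[
\varrho(w,\tilde w):=\max_{s\le\nu\le t}\dH\big(\conv(Q_\nu\cup\{w\}),\conv(Q_\nu\cup\{\tilde w\})\big)
\]
and, with $\theta_i:=(4N)^{-i}$, to the nonempty sets
\[
S_k^i:=\Big\{w\in\extr P_k\ \Big|\ \int_{\mathcal N_k(w)}(g_k)_+\ge\theta_iI_k\Big\}.
\]
If $w\in S_k^i$, then some $u\in\B$ satisfies $u'w>h_{Q_s}(u)+\delta/8\ge h_{Q_k}(u)$. So $w\notin Q_k$.

Fix $k,l\in[s,t]$, $i\le N$ and $w\in S_k^i$. Put $\gamma:=|\log I_k-\log I_l|$ and $\theta:=\theta_{N+1}$. We claim that
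\begin{equation}\label{eq:claim}
\varrho(w,S_l^{i+1})\le C\delta\gamma+|\varepsilon_k-\varepsilon_l|.
\end{equation}
All points of $P_k\cup P_l$ lie within $2\delta$ of every $Q_\nu$, $s\le\nu\le t$. So the left-hand side is at most $2\delta$, and we may assume $\gamma\le\theta$.

Let $I:=\max\{I_k,I_l\}$, so that $I\le2I_k$. Since $g_k$ and $g_l$ are pointwise ordered,
\[
\int|(g_k)_+-(g_l)_+|=|I_k-I_l|\le\gamma I\le\theta_iI_k/2.
\]
The integral of $(\min\{g_k,g_l\})_+$ over $\mathcal N_k(w)$ is therefore at least $\theta_iI_k/2\ge N\theta_{i+1}I$. Thus there is $\tilde w\in\extr P_l$ for which
\[
D:=\mathcal N_k(w)\cap\mathcal N_l(\tilde w)\cap\{g_k>0,\ g_l>0\}
\]
satisfies $\int_D\min\{\varphi_{k,w},\varphi_{l,\tilde w}\}\ge\theta_{i+1}I$. In particular $\tilde w\in S_l^{i+1}$.

The function $\ell:=\varphi_{k,w}-\varphi_{l,\tilde w}$ is affine, and $\int_D|\ell|\le\gamma I$. Both $\varphi_{k,w}$ and $\varphi_{l,\tilde w}$ are at most $\delta$, and their positive parts have integral at most $I$. Lemma \ref{lem:remez}, applied to each of them, gives
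\[
|\ell(u)|\le C\delta\gamma\quad\text{whenever }\max\{\varphi_{k,w}(u),\varphi_{l,\tilde w}(u)\}\ge-\delta.
\]
At such $u$, the support functions of the two hulls in the definition of $\varrho$ differ by at most $|u'(w-\tilde w)|\le|\ell(u)|+|\varepsilon_k-\varepsilon_l|$. At every other $u\in\B$, both equal $h_{Q_\nu}(u)$. This proves \eqref{eq:claim}.

So \eqref{eq:inter} holds with $\omega_k:=C\delta\log(I_s/I_k)+\varepsilon_k$. Let $w_k$ be the points given by Lemma \ref{lem:sel}. Step $k$ of the new sequence has length at most $x_k+\varrho(w_{k-1},w_k)$. Summing and using \eqref{eq:block} completes the proof.
\end{dem}

\begin{prop}\label{prop:step}
Let $\bQ$ be a $j$-selection and let $T\ge2$. Assume that each $k$ satisfies $\delta_k\le R/K$ or $\diam P_k\le T\delta_k$. Then there is a $(j+1)$-selection of length at most $C(R+E+L(\bQ))\log T$.
\end{prop}

\begin{dem}
Partition the indices into intervals from left to right. If the next index $s$ has $\delta_s\le R/K$, take the singleton $\{s\}$. Otherwise take the longest block starting at $s$. Let $\Sigma$ be the sum of $\delta_s$ over the left endpoints of all intervals, and let $X:=\sum_kx_k=E+L(\bQ)$.

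The singletons of the first kind contribute at most $2R$ to $\Sigma$, and so does the last interval. Every other block $[s,t]$ satisfies
\begin{equation}\label{eq:stop}
\sum_{s<k\le t+1}x_k>\delta_s/8\qquad\text{or}\qquad\sum_{s<k\le t+1}(\delta_{k-1}-\delta_k)_+>\delta_s/2.
\end{equation}
Since $\sum_k(\delta_{k-1}-\delta_k)_+\le\delta_0+X\le2R+X$, we obtain $\Sigma\le8R+10X$.

On a singleton of the first kind, add any missing extreme point, if there is one. On a block, use Lemma \ref{lem:block}; by \eqref{eq:I}, the resulting length is at most $C\delta_s\log T$. The step from an interval $[s,t]$ to the next one costs at most
\[
\delta_t+x_{t+1}+\delta_{t+1}\le2\delta_s+x_{t+1}+\delta_{t+1}.
\]
The total is at most $C\Sigma\log T+3\Sigma+X$.
\end{dem}

For decreasing sequences, the third point costs no logarithm, however thin the sets become.

\begin{prop}\label{prop:third}
If $\bP$ is decreasing and $\bQ$ is a $2$-selection, then there is a $3$-selection of length at most $C(R+L(\bQ))$.
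\end{prop}

\begin{dem}
Assume $R=1$ and put $c:=1/(16N)$. Repeat the previous partition, now also requiring $\dH(P_s,P_t)\le c\delta_s$ for each block. It suffices to show that each block costs at most $C\delta_s$ and that $\Sigma\le C(1+L(\bQ))$.

\emph{Cost of a block.} Write $\delta=\delta_s$. Among the $N+1$ values $\lambda=\delta/8+2ic\delta$, $0\le i\le N$, choose one such that $]\lambda,\lambda+2c\delta[$ contains none of the numbers $\dist(w,Q_s)$, $w\in\extr P_s$. Take $\varphi=\varphi_{s,w}$ with $\int\varphi_+\ge I_s/N$. Its maximum $\eta=\dist(w,Q_s)-\lambda$ is positive, hence at least $2c\delta$. Therefore $g_t\ge g_s-c\delta\ge\varphi-\eta/2$. If $u^*$ maximizes $\varphi$, concavity gives
\[
g_t\big((u+u^*)/2\big)\ge\varphi(u)/2\qquad(u\in\B).
\]
So $I_t\ge2^{-n-1}I_s/N$, and Lemma \ref{lem:block} bounds the cost by $C\delta$.

\emph{Bound on $\Sigma$.} Blocks satisfying \eqref{eq:stop} are handled as before. It remains to bound the sum of $\dH(P_s,P_{t+1})$ over the blocks for which this distance exceeds $c\delta_s$.

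Let $\beta_k\le1$ be the least $\beta$ such that $P_k$ lies within distance $\beta$ of a line. This sequence is nonincreasing. At the start of a block, $Q_s$ is a segment and $P_s$ has at least three extreme points, so $0<\beta_s\le\delta_s$. Group the remaining blocks according to the value $\beta\in\{1,\frac12,\frac14,\dots\}$ with $\beta/2<\beta_s\le\beta$. Let $J_\beta$ be the smallest interval containing the ranges $[s,t+1]$ of a group, and let $\Delta_\beta$ be the decrease of $\diam P_k$ along $J_\beta$. Different intervals $J_\beta$ share no step, so $\sum_\beta\Delta_\beta\le2$.

Fix a group. After a translation, all $P_k$ with $k\in J_\beta$ lie within $\beta$ of a line through the origin. Let $a$ be either of its two unit directions. The width $h_k(a)+h_k(-a)$ differs from $\diam P_k$ by at most $2\beta$. Hence $h_k(a)$ decreases by at most $\Delta_\beta+2\beta$ along $J_\beta$.

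For $0\le\tau\le1$ and $v\in\B\cap a^\perp$, write
\[
h_k(\tau a+v)=\tau h_k(a)+r_k(\tau,v).
\]
Then $|r_k|\le\beta$, and $r_k$ is $\beta$-Lipschitz in $v$. In $\tau$ it is convex, nonincreasing and $2$-Lipschitz. Put $\gamma:=c/24$. These properties give
\[
|r_k(\tilde\tau,v)-r_k(\tau,v)|\le2\gamma\beta\quad\text{if }\tau\le\tilde\tau\le\max\{(1+\gamma)\tau,\gamma\beta\}.
\]
Consider the test vectors $\tilde\tau a+\tilde v$, for both choices of $a$. Here $\tilde v$ runs over a $\gamma$-net of $\B\cap a^\perp$ with at most $C$ points. The number $\tilde\tau$ runs over $1,(1+\gamma)^{-1},(1+\gamma)^{-2},\dots$, down to the first value not exceeding $\gamma\beta$.

A block of the group has $d:=\dH(P_s,P_{t+1})>c\beta/2$. Take $\tau a+v\in\B$ at which $h_s-h_{t+1}$ equals $d$. Round $\tau$ upwards and $v$ to the net. Since $h_s(a)\ge h_{t+1}(a)$, at the resulting test vector we have
\[
h_s-h_{t+1}\ge d-6\gamma\beta\ge d/2.
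\]
On the other hand, $h_k(\tilde\tau a+\tilde v)$ decreases by at most $\tilde\tau\Delta_\beta+4\beta$ along $J_\beta$. Summing over the test vectors, the distances $d$ of the group add up to at most $C(\Delta_\beta+\beta\log(2/\beta))$. The sum over all groups is at most $C$.
\end{dem}

\subsection{Upper bounds}

\begin{theo}\label{th:upper}
Let $K\ge2$, and let $P_k=\F(A_k,b_k)$, $0\le k\le K$, be nonempty feasible sets of systems of $m$ inequalities in $\R^n$. Assume that they lie in $R\B$ and have at most $N$ extreme points each.
\begin{enumerate}
\item[(i)] If $N\ge2$, then $L(\bP)\le C(n,N)\,(R+E(\bP))\,(\log K)^{N-2}$.
\item[(ii)] If $N\ge3$ and $\bP$ is decreasing, then $L(\bP)\le C(N)\,R\,(\log K)^{N-3}$.
\item[(iii)] If each $P_k$ contains a ball of radius $\rho R>0$, then
\[
L(\bP)\le C(m,\rho)\,(R+E(\bP))\,(\log K)^{m-n-1}.
\]
\end{enumerate}
The constants depend only on the indicated arguments.
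\end{theo}

\begin{dem}
(i) Start with Lemma \ref{lem:first}. A $1$-selection satisfies $\diam P_k\le2\delta_k$, so Proposition \ref{prop:step} with $T=2$ gives a $2$-selection of length at most $C(R+E)$. The value $T=2K$ is always admissible. Apply the proposition $N-2$ more times with this value.

(ii) Work in the affine hull of $P_0$, whose dimension is at most $N-1$. Obtain a $2$-selection as in (i), and then a $3$-selection of length at most $CR$ from Proposition \ref{prop:third}. Now $N-3$ applications of Proposition \ref{prop:step} suffice.

(iii) Assume $R=1$, and note that $n<m$. First consider any sequence of polytopes in $\B$ with at most $m$ extreme points, each containing a ball of a fixed radius $r$. For a $j$-selection with $j\le n$, each $Q_k$ lies in a hyperplane, so $\delta_k\ge r$. We may thus use $T=2/r$ until $n+1$ points have been selected. Only $m-n-1$ applications with $T=2K$ remain. Such a sequence has length at most
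\begin{equation}\label{eq:fat}
C(m,r)(1+E)(\log K)^{m-n-1}.
\end{equation}

Now split $\bP$ greedily into consecutive runs, each with total expansion at most $\rho/2$. There are at most $1+2E(\bP)/\rho$ runs, and each step between runs has length at most $2$. Let $z+\rho\B$ be contained in the last set of a run. Comparing support functions shows that every set of the run contains $z+(\rho/2)\B$.

The polar sets $P_k^*:=(P_k-z)^\circ$ have at most $m$ extreme points and lie between $\frac12\B$ and $\frac2\rho\B$. If convex bodies $X,Y$ contain $r\B$ and $\ex(X,Y)=\alpha$, then $X\subset(1+\alpha/r)Y$. Hence $Y^\circ\subset(1+\alpha/r)X^\circ$ and $\ex(Y^\circ,X^\circ)\le\alpha/r^2$. Within the run this gives
\[
\ex(P_{k-1}^*,P_k^*)\le4\rho^{-2}e_k,\qquad\dH(P_{k-1},P_k)\le4\,\dH(P_{k-1}^*,P_k^*).
\]
Apply \eqref{eq:fat} to the rescaled polar sets in reverse order, repeating a set if necessary to have $K$ steps. The run has length at most $C(m,\rho)(\log K)^{m-n-1}$. Add over the runs.
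\end{dem}

Combining part (i) with Lemma \ref{lem:mod} turns the upper moduli into a two-sided estimate.

\begin{cor}
In the setting of Theorem \ref{th:upper}(i), let $\pi_k:=(A_k,b_k)$. Then
\[
L(\bP)\le C(n,N)(\log K)^{N-2}\Big(R+(1+R)\sum_{k=1}^K\Lipusc\F(\pi_{k-1})\,\|\pi_k-\pi_{k-1}\|\Big).
\]
\end{cor}

For decreasing sequences we also get bounds that do not involve $K$.

\begin{cor}\label{cor:jumps}
Consider a finite or infinite decreasing sequence of polytopes in $R\B$, each with at most $N\ge3$ extreme points. Its $j$-th largest step has length at most $C(N)R\,j^{-1}(\log2j)^{N-3}$. In particular,
\[
\sum_k\dH(P_{k-1},P_k)^s\le C(N,s)R^s\qquad\text{for every }s>1.
\]
\end{cor}

\begin{dem}
The endpoints of any $j$ steps form a decreasing subsequence with at most $2j$ steps. Apply Theorem \ref{th:upper}(ii) to it.
\end{dem}

\subsection{Sharpness of the exponents}

\begin{theo}\label{th:lower}
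Let $n\ge2$ and $j\ge1$. There is $c>0$ such that, for every large $K$, each of the following classes contains a sequence $(P_0,\dots,P_K)$ of polytopes in $\B$ of length at least $c(\log K)^j$:
\begin{enumerate}
\item[(i)] sequences with at most $j+2$ extreme points per set and $E(\bP)\le1$;
\item[(ii)] decreasing sequences with at most $j+3$ extreme points per set;
\item[(iii)] decreasing sequences of feasible sets of systems of $j+n+1$ inequalities, containing a common ball whose radius depends only on $n$.
\end{enumerate}
\end{theo}

\begin{dem}
Fix a large integer $p$. A \emph{roof} is a triple $(a,v,z)$ of points of $\R^2$ such that $v_1$ lies strictly between $a_1$ and $z_1$, and $v$ lies strictly above the chord $[a,z]$. We identify it with the concave function whose graph is $[a,v]\cup[v,z]$. Its \emph{depth} $h$ is the vertical distance from $a$ to the line through $v$ and $z$. Put $\xi(x):=(x_1-a_1)/(z_1-a_1)$, and call the roof \emph{standard} if $\xi(v)=1/p$.

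To \emph{split} a roof with $\xi(v)\le1/2$, take the points $v^0=v,v^1,\dots,v^M$ of $[v,z]$ defined by
\[
\xi(v^i)=\Big(\frac p{p-1}\Big)^i\xi(v),
\]
with $M$ maximal subject to $\xi(v^M)\le3/4$. Each $(v^i,v^{i-1},a)$ is a standard roof, of depth $h(\xi(v^i)/\xi(v^{i-1})-1)=h/(p-1)$. Lowering it to its chord turns $(a,v^{i-1},z)$ into $(a,v^i,z)$. For large $p$,
\begin{equation}\label{eq:M}
\frac M{p-1}\ge\frac{\log p}2\ \text{ if }\xi(v)=\frac1p,\qquad\frac M{p-1}\ge\frac13\ \text{ if }\xi(v)=\frac12,
\end{equation}
and $M+1\le p^2$ in both cases.

\emph{Claim.} For every $j\ge0$, a standard roof of depth $h$ can be lowered to its chord through a decreasing sequence of concave piecewise affine functions with the following properties. There are at most $p^{2j}$ steps. Each function has at most $\max\{j,1\}$ breakpoints. The uniform norms of the steps add up to at least $\frac h2(\frac12\log p)^j$.

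For $j=0$ use a single step, whose norm is $h(1-1/p)$. For $j\ge1$, split the roof and lower the $M$ small roofs successively by the procedure of level $j-1$. Finish with one step to the chord. While $(v^i,v^{i-1},a)$ is being lowered, the function is unchanged between $v^i$ and $z$. It remains concave, since it only decreases on the other side of $v^i$. It has at most one breakpoint if $j=1$. If $j\ge2$, it has at most $j-1$ breakpoints besides $v^i$. The remaining assertions follow from \eqref{eq:M}, and the claim is proved.

Now consider the roof $((0,0),(\frac12,\frac12),(1,0))$, of depth $1$. Split it, and lower each of its small roofs by the procedure of level $j$. All the functions obtained are $1$-Lipschitz. So the Hausdorff distance between the regions below two of them is at least their uniform distance divided by $\sqrt2$.

The regions between these graphs and the horizontal axis form a decreasing sequence of polygons with at most $j+3$ vertices. It has at most $p^{2j+2}$ steps and, by \eqref{eq:M}, length at least $\frac1{6\sqrt2}(\frac12\log p)^j$. Taking $p=\lfloor K^{1/(2j+2)}\rfloor$ and repeating the last polygon proves (ii).

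All these polygons contain the triangle with vertices $(0,0)$, $(\frac34,\frac14)$, $(1,0)$. For (iii), take their convex hulls with the last $n-2$ coordinate unit vectors of $\R^n$. These iterated pyramids have at most $j+3+n-2$ facets and contain a fixed simplex with nonempty interior. They project orthogonally onto the original polygons, so the length does not decrease.

For (i), keep just one small roof, of depth $1/(p-1)$, and use the regions between the graphs and its chord. They have at most $j+2$ vertices. Run the procedure $p-1$ times, restoring the initial triangle between runs. Each restoration has excess at most $1/(p-1)$, so $E\le1$. There are at most $p^{2j+2}$ steps, and the length is at least $\frac1{2\sqrt2}(\frac12\log p)^j$.
\end{dem}

\section{Variation of the feasible set under RHS perturbations}

For a fixed matrix, finitely many directions detect every change of the feasible set. Their number can be bounded without reference to the entries of $A$.

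\begin{theo}\label{th:rhs}
Let $A\in\R^{m\times n}$. If the sets $P_k=\F_A(b_k)$ are nonempty and contained in $R\B$, then $L(\bP)\le4^{m+1}(R+E(\bP))$. In particular, if $\F_A(b)\ne\emptyset$ and $\F_A(b+\one)\subset R\B$, then
\begin{equation}\label{eq:int}
\int_0^1\Lipusc\F_A(b+\tau\one)\,d\tau\le4^{m+1}R.
\end{equation}
\end{theo}

\begin{dem}
For each nonempty $D\subset\{1,\dots,m\}$, choose a maximal set of unit vectors in $\mathrm{cone}\{a_t,\ t\in D\}$ with mutual distances greater than $1$. By a volume comparison it has at most $3^{|D|}$ elements. The union $U$ of these sets has at most $4^m-1$ elements.

Let $x\in P_{k-1}$ attain $\ex(P_{k-1},P_k)>0$, and let $z$ be its projection onto $P_k$. Then $x-z$ lies in the normal cone to $P_k$ at $z$, which is one of the cones above. Some $u\in U$ in this cone makes an angle of at most $\pi/3$ with $x-z$. Hence
\[
\ex(P_{k-1},P_k)\le2u'(x-z)\le2(h_{P_{k-1}}-h_{P_k})(u).
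\]
For each fixed $u\in U$, the decreases of $h_{P_k}(u)$ add up to at most $2R+E(\bP)$. Therefore
\[
L(\bP)\le E(\bP)+2(4^m-1)(2R+E(\bP)).
\]
For \eqref{eq:int}, use Lemma \ref{lem:mod}(ii) and read each sequence in decreasing order.
\end{dem}

The exponential factor may look like a defect of the argument, especially along a segment of right-hand sides. It is not.

\begin{theo}\label{th:exp}
There is $c>0$ such that, for every large $m$, there is a system of $m$ inequalities with $\F_A(b)\ne\emptyset$, $\F_A(b+\one)\subset\B$ and
\[
\int_0^1\Lipusc\F_A(b+\tau\one)\,d\tau\ge2^{cm}.
\]
\end{theo}

\begin{dem}
We construct a system of size $O(k)$ whose feasible set, as it is relaxed, reaches $128^k$ points one after another. Each point will be at distance at least a constant times $64^{-k}$ from the previous set.

\emph{Step 1: the points.} Let $X:=[-2,2]^7\times[0,28]$, and enumerate $\{-1,1\}^7$ as $\sigma_1,\dots,\sigma_{128}$. Define the affine maps
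\[
G_i(y,s):=\big(\sigma_i+y/8,\ 7+\sigma_i'y/4+s/64\big).
\]
They send $X$ into $X$ and divide $s-\|y\|^2$ by $64$. For words $\omega$ in the letters $1,\dots,128$, put $v_\emptyset:=0$ and $v_{i\omega}:=\sigma_i+v_\omega/8$. For a word of length $k$, let
\[
p_\omega:=(v_\omega,\|v_\omega\|^2),\qquad g_\omega(y,s):=1-64^k\big(\|y-v_\omega\|^2+s-\|y\|^2\big).
\]
We have $p_\omega\in X$ and $p_{i\omega}=G_ip_\omega$. The function $g_\omega$ is affine, with Lipschitz constant at most $11\cdot64^k$, and
\begin{equation}\label{eq:g}
g_\omega(p_\omega)=1,\qquad g_{i\omega}\circ G_i=g_\omega,\qquad g_{i\omega}\circ G_l\le0\ \text{ on }X\quad(l\ne i).
\end{equation}
For the last inequality, note that a point $(y,s)\in G_l(X)$ has $\|y-v_{i\omega}\|\ge3/2$ and $s-\|y\|^2\ge-28/64$.

Identify $X$ with $X\times\{1\}$. Let $\mathcal C$ be the cone it generates and let $\mu$ be the last coordinate. Extend $G_i$ and $g_\omega$ linearly, so that $G_i$ preserves $\mu$.

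\emph{Step 2: the system.} For every $k\ge0$ and $\eta>0$ we construct a polyhedral cone $\Gamma_k\subset\mathcal C\times\R_+$ and numbers $t_\omega\ge1$, indexed by the words of length $k$. Any two of these numbers will differ by a factor of at least $4$, and
\begin{equation}\label{eq:Gamma}
(p_\omega,t_\omega)\in\Gamma_k,\qquad g_\omega(z)\le(1+\eta)\,\tau/t_\omega+\eta\,\mu(z)\quad\text{for all }(z,\tau)\in\Gamma_k.
\end{equation}
For $k=0$, take $\Gamma_0:=\{(z,\tau)\mid z\in\mathcal C,\ \mu(z)\le\tau\}$ and $t_\emptyset:=1$.

Suppose that $\Gamma_k$ has been constructed for $\eta/2$, and let $B$ be large. Let $\Gamma_{k+1}$ consist of the pairs $(z,\tau)$ for which there are $z_1,\dots,z_{128}\in\mathcal C$ and $\hat\tau\in\R$ with
\begin{gather*}
z=\sum_lG_lz_l,\qquad\Big(\sum_lB^lz_l,\ \hat\tau\Big)\in\Gamma_k,\\
\mu(z_l)\le B^{-2l}\tau,\qquad\hat\tau\le B^{-l}\tau+B^{l-1/2}\mu(z)\qquad(1\le l\le128).
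\end{gather*}
Put $t_{i\omega}:=B^{2i}t_\omega$. These numbers are separated as required when $B$ is large.

To see that $(p_{i\omega},t_{i\omega})\in\Gamma_{k+1}$, take $z_i=p_\omega$, $z_l=0$ for $l\ne i$, and $\hat\tau=B^it_\omega$. For $l\le i$, the bound on $\hat\tau$ holds because of its first summand. For $l>i$ it holds because of the second, provided $B\ge t_\omega^2$.

Now let $(z,\tau)\in\Gamma_{k+1}$ and fix a word $i\omega$. The vector $\tilde z:=\sum_{l\ne i}B^{l-i}z_l\in\mathcal C$ satisfies
\[
\mu(\tilde z)\le B^{-1}\big(\mu(z)+128B^{-2i}\tau\big),\qquad(z_i+\tilde z,\ B^{-i}\hat\tau)\in\Gamma_k.
\]
Choose $H$, independent of $B$, with $|g_\omega|\le H\mu$ on $\mathcal C$. By \eqref{eq:g} and the induction hypothesis,
\begin{align*}
g_{i\omega}(z)&\le g_\omega(z_i)\le g_\omega(z_i+\tilde z)+H\mu(\tilde z)\\
&\le\Big(1+\frac\eta2\Big)\frac{B^{-2i}\tau+B^{-1/2}\mu(z)}{t_\omega}+\frac\eta2\,\mu(z)+\Big(H+\frac\eta2\Big)\mu(\tilde z).
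\end{align*}
For large $B$, this gives \eqref{eq:Gamma} simultaneously for all words of length $k+1$.

\emph{Step 3: the length.} Take $k\ge1$ and $\eta=1/4$, and put $X(\tau):=\{z\in X\mid(z,\tau)\in\Gamma_k\}$. Then $p_\omega\in X(t_\omega)$, whereas $g_\omega\le9/16$ on $X(\tau)$ for $\tau\le t_\omega/4$. Arrange the $t_\omega$ in increasing order. Consecutive sets $X(t_\omega)$ are then at Hausdorff distance at least $64^{-k}/26$, so their sequence has length at least $2^k/52$.

Unfold the recursion, keeping all auxiliary variables and writing each equation as two inequalities. With $\mu(z)=1$, this gives $O(k)$ inequalities. The parameter $\tau$ occurs only on their right-hand sides, with nonnegative coefficients. The feasible sets project onto $X(\tau)$, so their length is no smaller. They are bounded, since every level bounds its own variables in terms of those of the preceding level. Rescale the auxiliary variables so that these sets lie in $29\B$ for $\tau\le\max t_\omega$.

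Reparametrizing $[\min t_\omega,\max t_\omega]$ by $[0,1]$, we obtain a family $\F_A(b+\tau w)$ with $w\ge0$. Replace $w$ by $w+\varepsilon\one$. By Hoffman's lemma, the sets change arbitrarily little, uniformly in $\tau\in[0,1]$, when $\varepsilon>0$ is small. Divide each inequality by $w_t+\varepsilon$, so that the direction becomes $\one$, and scale all variables by $1/30$. Lemma \ref{lem:mod}(ii) now bounds the integral from below by a fixed multiple of $2^k$. Repeating inequalities gives every large $m$.
\end{dem}

\section{Conclusions, illustrations and further research}

For nonempty feasible sets in a fixed ball, upper estimates control the entire variation, with constants independent of the coefficients. The two parametric settings differ in the price paid. With a fixed matrix it is a constant, exponential in $m$ in the worst case. With a moving matrix it is a power of $\log K$, whose exponent grows by one with each additional extreme point. The first example shows that bounded algebraic complexity cannot replace polyhedrality.

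\begin{exa}\label{ex:curved}\rm
Let $q\ge2$ be an integer and put $r_i:=1-i/q^2$. For $0\le i\le q^2/2$ and $0\le l\le q$, consider the planar sets
\[
X_{i,l}:=\conv\big(r_{i+1}\B\cup\{r_i(\cos\theta,\sin\theta)\mid l/q\le\theta\le1\}\big).
\]
They belong to one semialgebraic family, contain $\frac14\B$, and decrease in the lexicographic order of $(i,l)$. From $X_{i,l}$ to $X_{i,l+1}$, the support function in the direction of angle $l/q$ drops by
\[
\min\{q^{-2},\ r_i(1-\cos(1/q))\}\ge q^{-2}/5.
\]
The sequence has $K=O(q^3)$ steps and length at least $q/10$. Thus a curved boundary allows growth of order $K^{1/3}$.
\end{exa}

The second example lies outside parametric optimization.

\begin{exa}\rm
Let $N\ge3$ points of $R\B\subset\R^n$ evolve by averaging: $Y_k=S_kY_{k-1}$, where the points are the rows of $Y_k$ and the $S_k$ are arbitrary row-stochastic matrices. Their convex hulls decrease. Conversely, every decreasing sequence of polytopes with at most $N$ extreme points arises in this way. So for $n\ge2$, the largest total motion of the hull in $K$ steps has order exactly $R(\log K)^{N-3}$. By Corollary \ref{cor:jumps}, the $s$-th powers of the steps are summable for every $s>1$. For $s=1$ there is a uniform bound when $N=3$, and none when $N\ge4$. Chazelle \cite{Cha} bounds a related quantity, the total $s$-energy of the communication edges, for bidirectional systems with weights bounded away from zero. No such assumption is needed for the hull.
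\end{exa}

Two quantitative questions remain open. Without an inner ball, our exponents are sharp in terms of the number of extreme points, but we do not know the best exponent in terms of $m$ and $n$ in general. In the RHS setting, Theorems \ref{th:rhs} and \ref{th:exp} determine the best constant only as $2^{\Theta(m)}$. The construction in Theorem \ref{th:exp} uses many variables and coefficients of very different magnitudes, and it would be interesting to find the sharp order in $m$ when $n$ is fixed.

\end{document}
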